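\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Id}{\operatorname{Id}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Monotone classes of algebraic relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Edwards determined which combinations of para-, strict, $3$-cyclic and $3^*$-monotonicity occur for monotone linear operators on $\RR^2$, on $\RR^n$, and on Hilbert space. We show that exactly the same combinations occur for maximal monotone operators whose graphs are defined by polynomial equations. In particular, on $\RR^n$ such an operator is paramonotone if and only if it is $3^*$-monotone. We then find the limits of this equivalence. For equations of degree at most $d$, both properties are characterized by a Br\'ezis--Haraux inequality on bounded subsets of the graph. Its exponent $2d$ is independent of $n$ and is optimal for $n\ge2$. In contrast, the worst growth exponent of the supremum that defines $3^*$-monotonicity is $d^{\Theta(n)}$ for $n,d\ge 2$. The equivalence can fail when the graph is only a connected component of a set defined by quadratic equations. It holds for entire monotone maps on $\RR^n$ of growth $\exp(o(\|\zeta\|^{1/2}))$, and this rate is sharp.
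\end{abstract}

\section{Introduction}

An operator $T:X\to2^X$ on a real Hilbert space $X$ is \emph{monotone} when
\begin{equation}\label{e:mono}
\langle x-y,x^*-y^*\rangle\ge0\qquad\text{for all }(x,x^*),(y,y^*)\in\gra T,
\end{equation}
and \emph{maximal monotone} when, in addition, no point can be added to its graph without violating (\ref{e:mono}). Many applications need one of the following stronger properties.

\begin{definition}[paramonotone, strictly monotone]
A monotone operator $T$ is \emph{paramonotone} (PM) if equality in (\ref{e:mono}) forces $x^*\in Ty$ and $y^*\in Tx$. It is \emph{strictly monotone} (SM) if equality forces $x=y$.
\end{definition}

Paramonotonicity is a standard hypothesis in convergence proofs for variational inequalities \cite{Iusem}.

\begin{definition}[$3^*$-monotone, $3$-cyclic monotone]
A monotone operator $T$ is \emph{$3^*$-monotone} (3*), or rectangular, if
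\begin{equation}\label{e:sigma}
\sigma_T(z,w):=\sup_{(y,y^*)\in\gra T}\langle z-y,y^*-w\rangle
\end{equation}
is finite on $\dom T\times\ran T$. It is \emph{$3$-cyclic monotone} (3CM) if any three points of its graph satisfy
$\langle x-y,x^*\rangle+\langle y-z,y^*\rangle+\langle z-x,z^*\rangle\ge0$.
\end{definition}

Br\'ezis and Haraux \cite{BH} introduced $3^*$-monotonicity to study the range of a sum. They showed that a bounded monotone linear operator $A$ is $3^*$-monotone exactly when, for some $\alpha>0$,
\begin{equation}\label{e:BH}
\langle x,Ax\rangle\ge\alpha\|Ax\|^2\qquad\text{for all }x\in X.
\end{equation}

Edwards \cite{Edwards} recorded the classes of an operator as a binary code, and listed the codes of monotone linear operators. There are four on $\RR^2$, five on $\RR^n$ for $n\ge3$, and seven in infinite dimensions. We write codes in the order PM-SM-3CM-3*. The lists are short because of the way paramonotonicity and $3^*$-monotonicity interact. These two properties agree for matrices \cite{BBW} and for maximal monotone linear relations on $\RR^n$ \cite[Corollary~4.9]{BWY}, whereas for general maximal monotone operators neither implies the other \cite{BWY}. For instance, the rotation by a right angle plus the normal cone operator of the unit disc is $3^*$-monotone but not paramonotone \cite[Example~3.5]{BWY}. Its graph is described by polynomial equations and inequalities.

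We ask how far linearity can be relaxed before the lists change. It turns out that polynomial equations of any degree may be allowed.

\begin{definition}[algebraic relation]
An operator $T:X\to2^X$ is an \emph{algebraic relation of degree at most $d$}, where $d\ge1$, if $\gra T$ is nonempty and is the common zero set of a family of continuous polynomials on $X\times X$ of degree at most $d$.
\end{definition}

Closed linear relations are algebraic with $d=1$. On $\RR^n$ the class includes polynomial maps, rational maps whose denominators have no real zeros, and their inverses. The number $d$ refers to the equations, and it can be far smaller than the degree of the map (Example~\ref{ex:tower}).

After the preliminaries in Section~\ref{s:prelim}, we describe the structure of algebraic relations in Section~\ref{s:AR}. A monotone algebraic relation on $\RR^n$ is maximal exactly when its graph has dimension $n$, and its domain and range are then affine subspaces. The proofs use the parity of the fibres of a real algebraic set, an idea familiar from the theorem that injective polynomial self-maps of $\RR^n$ are surjective \cite{BR}. The closest nonlinear structure theorem known to us is that of Slot, Steurer and Wiedmer \cite[Theorem~1.3]{SSW}, who split a convex polynomial into a linear function and a polynomial on a subspace with a strongly convex minorant. It concerns gradients, for which paramonotonicity and $3^*$-monotonicity are automatic.

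In Section~\ref{s:classes} we prove that all three lists of \cite{Edwards} remain complete for maximal monotone algebraic relations (Theorem~\ref{t:table}).

Section~\ref{s:quant} measures what is lost in passing from linear equations to equations of degree $d$, for maximal monotone relations on $\RR^n$. Inequality (\ref{e:BH}) survives on bounded subsets of the graph with exponent $2d$, and no smaller exponent works even on $\RR^2$ (Theorem~\ref{t:BH} and Example~\ref{ex:sharp}). By comparison, error bounds for general polynomial systems, such as those of \cite{LMP}, have exponents that are exponential in the number of variables. For the growth of $\sigma_T$ an exponential loss cannot be avoided: for $n,d\ge2$ the worst exponent lies between $d^n/2$ and $(2d)^{2n+1}$ (Theorem~\ref{t:growth}).

Section~\ref{s:limits} shows that the finite-dimensional lists fail for connected components of algebraic sets and for algebraic relations that are not maximal. It also locates the rate of growth at which they fail for entire maps.

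Throughout, $G:=\gra T$, and $X\times X$ carries the product Hilbert norm, to which the symbol $\perp$ refers. For $p=(x,x^*)$ and $q=(y,y^*)$ we write
\[
[p,q]:=\tfrac12\big(\langle x,y^*\rangle+\langle y,x^*\rangle\big),\qquad
c(p):=[p,p]=\langle x,x^*\rangle,\qquad
\mu p:=x+x^*,\qquad \nu p:=x-x^*.
\]
Thus (\ref{e:mono}) reads $c(p-q)\ge0$, and $\sigma_T(p)=-\inf_{q\in G}c(p-q)$. Translating $G$ changes neither the classes of $T$ nor the degree of its equations. We use the basic properties of the dimension of semialgebraic sets from \cite[Section~2.8]{BCR}.

\section{Preliminaries}\label{s:prelim}

\begin{fact}[{\cite[Sections 2 and 3]{Edwards}}]\label{f:general}
Strict monotonicity implies paramonotonicity, and $3$-cyclic monotonicity implies $3^*$-monotonicity. A product $T_1\times T_2$ of maximal monotone operators is maximal monotone, and its code is the bitwise AND of their codes.
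\end{fact}

Expanding the inner products gives
\begin{equation}\label{e:munu}
4[p,q]=\langle\mu p,\mu q\rangle-\langle\nu p,\nu q\rangle,\qquad
\|\mu p\|^2=\|p\|^2+2c(p),\qquad \|\nu p\|^2=\|p\|^2-2c(p).
\end{equation}
Hence, if $T$ is monotone,
\begin{equation}\label{e:lip}
\|\nu p-\nu q\|\le\|p-q\|\le\|\mu p-\mu q\|\qquad\text{for all }p,q\in G.
\end{equation}

\begin{fact}[Minty; \cite{Minty} and {\cite[Theorem~12.41]{RW}}]\label{f:minty}
A monotone operator $T$ is maximal monotone if and only if $\mu(G)=X$. If $T$ is maximal monotone on $\RR^n$, then each of $\dom T$ and $\ran T$ lies between some convex set and the closure of that set.
\end{fact}

\begin{fact}[parity; see {\cite[Section~2.3]{AK}}]\label{f:parity}
Let $V\subset\RR^m$ be a real algebraic set of dimension $k$, and let $\pi:V\to\RR^k$ be a polynomial map. Outside a proper algebraic subset of $\RR^k$, the fibres of $\pi$ are finite and their cardinalities all have the same parity.
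\end{fact}

The reason is that the generic fibres of the complexification of $V$ have a fixed finite cardinality, and over a real point the nonreal elements come in conjugate pairs.

The next estimate is a special case of the transportation formula and the Br\o ndsted--Rockafellar property for enlargements \cite{BSS}. We include the short proof.

\begin{proposition}\label{p:chord}
Let $T$ be maximal monotone and $p,q\in G$. Every point of the segment from $p$ to $q$ is within distance $\sqrt{c(p-q)/2}$ of a point of $G$.
\end{proposition}
\begin{proof}
Let $m=(1-t)p+tq$ with $t\in[0,1]$. By Fact~\ref{f:minty} there is $r\in G$ with $\mu r=\mu m$, and then $c(r-m)=-\frac12\|r-m\|^2$ by (\ref{e:munu}). Since $c$ is a quadratic form,
\[
0\le(1-t)\,c(r-p)+t\,c(r-q)=c(r-m)+t(1-t)\,c(p-q).
\]
Therefore $\|r-m\|^2\le2t(1-t)\,c(p-q)\le c(p-q)/2$.
\end{proof}

\begin{definition}[null directions]
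For a maximal monotone operator $T$, set
\[
\Lambda:=\{v\in X\times X: c(v)=0\text{ and }[v,\cdot]\text{ is constant on }G\},
\]
and let $\Lambda_1:=(\ran T-\ran T)^\perp$ and $\Lambda_2:=(\dom T-\dom T)^\perp$.
\end{definition}

These sets are unchanged when $G$ is translated. Directly from the definition,
\begin{equation}\label{e:L12}
(e,0)\in\Lambda\iff e\in\Lambda_1,\qquad (0,e^*)\in\Lambda\iff e^*\in\Lambda_2.
\end{equation}

\begin{proposition}\label{p:Lambda}
Let $T$ be maximal monotone.
\begin{enumerate}
\item If $c(v)=0$ and $p+\RR v\subset G$ for some $p$, then $v\in\Lambda$.
\item $\Lambda$ is a closed subspace, and $G+\Lambda=G$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) For $q\in G$ and all real $t$ we have $0\le c(q-p-tv)=c(q-p)-2t[v,q-p]$. Thus $[v,q-p]=0$.

(ii) The set $\Lambda$ is closed and stable under scalar multiplication. If $v\in\Lambda$ and $p\in G$, then $c(p+v-q)=c(p-q)\ge0$ for all $q\in G$, so $p+v\in G$ by maximality. In particular every $v'\in\Lambda$ is a difference of two points of $G$. Hence $[v,v']=0$, and $v+v'\in\Lambda$.
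\end{proof}

Several of our examples come from one construction.

\begin{proposition}\label{p:triangular}
Let $I$ be an open interval and $Y$ a Hilbert space. Let $\varphi:I\to\RR$ be an increasing $C^1$ bijection, and let $g:I\to Y$ be $C^1$ with $\|g'\|^2\le\varphi'$. Then
\[
S(s,u):=(\varphi(s),\,u+g(s)),\qquad (s,u)\in I\times Y,
\]
is strictly monotone and maximal monotone on $\RR\times Y$, and
\begin{equation}\label{e:tri}
\langle(s,u)-(\tilde s,\tilde u),S(s,u)-S(\tilde s,\tilde u)\rangle\ge\tfrac12(s-\tilde s)(\varphi(s)-\varphi(\tilde s))+\tfrac12\|u-\tilde u\|^2 .
\end{equation}
\end{proposition}
\begin{proof}
Put $a=(s-\tilde s)(\varphi(s)-\varphi(\tilde s))$ and $b=g(s)-g(\tilde s)$. The Cauchy--Schwarz inequality gives
$\|b\|^2\le(s-\tilde s)\int_{\tilde s}^s\|g'\|^2\le a$.
The left side of (\ref{e:tri}) is
\[
a+\|u-\tilde u\|^2+\langle u-\tilde u,b\rangle\ge a-\tfrac12\|b\|^2+\tfrac12\|u-\tilde u\|^2 .
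\]
This proves (\ref{e:tri}) and strict monotonicity. Solving first for $s$ and then for $u$ shows that $\Id+S$ is onto, so $S$ is maximal monotone.
\end{proof}

\section{Algebraic relations}\label{s:AR}

A monotone linear relation on $\RR^n$ is maximal exactly when its graph has dimension $n$ (see \cite{WY}). The same test applies to algebraic relations.

\begin{proposition}\label{p:dim}
A monotone algebraic relation $T$ on $\RR^n$ is maximal monotone if and only if $\dim G=n$.
\end{proposition}
\begin{proof}
The set $G$ is closed. By (\ref{e:lip}), $\mu$ is injective on $G$ and $\mu(G)$ is closed. Thus $\mu(G)$ is a semialgebraic set of dimension $\dim G$, and necessity follows from Fact~\ref{f:minty}.

If $\dim G=n$, then $\mu(G)$ has interior points, over which the fibres of $\mu|_G$ are singletons. The parity in Fact~\ref{f:parity} is therefore odd, so $\mu(G)$ is dense. Hence $\mu(G)=\RR^n$.
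\end{proof}

The classification will depend on only two properties of a maximal monotone operator:
\begin{itemize}
\item[(A)] if $p,q\in G$ and $c(p-q)=0$, then $p-q\in\Lambda$;
\item[(B)] if $c(v)=0$ and $[v,\cdot]$ is bounded above on $G$, then $v\in\Lambda$.
\end{itemize}
Two points of $G$ with the same first coordinate satisfy $c(p-q)=0$. So (A), together with (\ref{e:L12}) and $G+\Lambda=G$, gives
\begin{equation}\label{e:values}
Tx=x^*+\Lambda_2\qquad\text{for all }(x,x^*)\in G .
\end{equation}
This is the analogue of the formula $Ax=x^*+A0$ for linear relations.

\begin{proposition}\label{p:A}
Every maximal monotone algebraic relation on a Hilbert space satisfies \textup{(A)}.
\end{proposition}
\begin{proof}
If $p,q\in G$ and $c(p-q)=0$, the segment from $p$ to $q$ lies in $G$ by Proposition~\ref{p:chord}. Each defining polynomial vanishes on this segment, and therefore on $p+\RR(p-q)$. Now apply Proposition~\ref{p:Lambda}(i).
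\end{proof}

\begin{proposition}\label{p:B}
Every maximal monotone algebraic relation on $\RR^n$ satisfies \textup{(B)}.
\end{proposition}
\begin{proof}
Translate so that $0\in G$. Let $c(v)=0$ and let $[v,\cdot]$ be bounded above on $G$. We may assume that $\|v\|=1$, so that $\|\mu v\|=\|\nu v\|=1$. For $t\in\RR$ let $q(t)$ be the unique point of $G$ with $\mu q(t)=t\mu v$. Then $q(0)=0$, and $t\mapsto\nu q(t)$ is $1$-Lipschitz by (\ref{e:lip}). Consequently
\[
\psi(t):=4[v,q(t)]=t-\langle\nu v,\nu q(t)\rangle
\]
is continuous and nondecreasing. It is bounded above by hypothesis.

The curve $\Gamma:=q(\RR)=\{p\in G:\mu p\in\RR\,\mu v\}$ is a real algebraic set. It has dimension one, because $\mu$ maps it bijectively onto a line. Apply Fact~\ref{f:parity} to $4[v,\cdot]:\Gamma\to\RR$. The fibres over large values are empty, so all but finitely many level sets of $\psi$ are finite and of even cardinality. A level set of a nondecreasing function is an interval, so these level sets are empty. Thus $\psi$ takes finitely many values, and by continuity $\psi\equiv\psi(0)=0$.

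We now have $\langle\nu v,\nu q(t)\rangle=t$ and $\|\nu q(t)\|\le|t|$, which force $\nu q(t)=t\nu v$. As also $\mu q(t)=t\mu v$, it follows that $q(t)=tv$ for all $t$. Proposition~\ref{p:Lambda}(i) gives $v\in\Lambda$.
\end{proof}

Property (B) determines the domain, the range, and the set on which $\sigma_T$ is finite.

\begin{proposition}\label{p:structure}
Let $T$ be a maximal monotone operator on $\RR^n$ that satisfies \textup{(B)}, and let $p_0=(x_0,x_0^*)\in G$. Then
\begin{enumerate}
\item $\dom T=x_0+\Lambda_2^\perp$ and $\ran T=x_0^*+\Lambda_1^\perp$;
\item $\sigma_T(p)<+\infty$ if and only if $p\in p_0+L$, where $L:=\{r:[r,v]=0\text{ for all }v\in\Lambda\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Translate so that $p_0=0$.

(i) We have $\ran T\subset\Lambda_1^\perp$, and $C\subset\ran T\subset\overline C$ for some convex set $C$. If $\overline C\ne\Lambda_1^\perp$, separation gives a nonzero $e\in\Lambda_1^\perp$ such that $\langle e,\cdot\rangle$ is bounded above on $\ran T$. Property (B) with $v=(e,0)$ gives $e\in\Lambda_1$, a contradiction. So $C$ is a dense convex subset of the finite-dimensional space $\Lambda_1^\perp$, and is therefore all of it. The domain is treated in the same way.

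(ii) If $p\notin L$, choose $v\in\Lambda$ with $[p,v]\neq0$. Then $\RR v\subset G$, and $-c(p-tv)=2t[p,v]-c(p)$ is unbounded above in $t$.

Let $p\in L$, and put $G_0:=G\cap\Lambda^\perp$, so that $G=G_0+\Lambda$. Since $G\subset L$, we have $c(p-q-v)=c(p-q)$ for $q\in G_0$ and $v\in\Lambda$. Hence
\[
\sigma_T(p)=\sup_{q\in G_0}\big(2[p,q]-c(q)\big)-c(p).
\]
It suffices to show that for every $M$ the set $\{q\in G_0:c(q)\le M\|q\|\}$ is bounded. If it is not, take $q_k$ in this set with $\|q_k\|\to\infty$ and $q_k/\|q_k\|\to v$. Then $v$ is a unit vector in $\Lambda^\perp$, and $c(v)=0$ because $0\le c(q_k)\le M\|q_k\|$. For each $q\in G$, monotonicity gives $2[q_k,q]\le c(q_k)+c(q)$. Dividing by $\|q_k\|$ and passing to the limit yields $2[v,q]\le M$. By (B), $v\in\Lambda$, a contradiction.
\end{proof}

The parity argument has no counterpart in infinite dimensions, where even the closure of the domain may fail to be affine.

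\begin{example}
There is a maximal monotone algebraic relation on $\RR\times\ell^2$ with domain ${]-1,1[}\times\ell^2$.
\end{example}
\begin{proof}
On $I={]-1,1[}$ let $g(s)=(s,s^2,s^3,\dots)$ and $\varphi(s)=s/(1-s^2)^2$. Then
\[
\|g'(s)\|^2=\frac{1+s^2}{(1-s^2)^3}\le\frac{1+3s^2}{(1-s^2)^3}=\varphi'(s),
\]
so Proposition~\ref{p:triangular} applies. The graph of $S$ is defined by the equations
\[
u_1^*-u_1=s,\qquad u_{j+1}^*-u_{j+1}=s(u_j^*-u_j)\quad(j\ge1),\qquad(1-s^2)^2s^*=s,
\]
because these imply $|s|<1$ when $u^*-u\in\ell^2$.
\end{proof}

\section{Monotone classes of algebraic relations}\label{s:classes}

We state the next three results in terms of (A) and (B), so that they can be used again in Section~\ref{s:limits}.

\begin{proposition}\label{p:3*PM}
Let $T$ be a maximal monotone operator on a Hilbert space that satisfies \textup{(A)}. Then $T$ is paramonotone if and only if $\Lambda=\Lambda_1\times\Lambda_2$. If $T$ is $3^*$-monotone, then it is paramonotone.
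\end{proposition}
\begin{proof}
The inclusion $\Lambda_1\times\Lambda_2\subset\Lambda$ always holds. Suppose that equality holds, and that $(x,x^*),(y,y^*)\in G$ satisfy $\langle x-y,x^*-y^*\rangle=0$. Then $x^*-y^*\in\Lambda_2$ by (A), so $Tx=Ty$ by (\ref{e:values}). Thus $T$ is paramonotone.

Now let $(e,e^*)\in\Lambda$ and $(x,x^*)\in G$, so that $(x+te,x^*+te^*)\in G$ for all $t$. If $T$ is paramonotone, then $x^*+e^*\in Tx$, and $e^*\in\Lambda_2$ by (\ref{e:values}). If $T$ is $3^*$-monotone, then for every $z\in\dom T$ and all $t$,
\[
t\langle z-x,e^*\rangle=\langle z-x-te,te^*\rangle\le\sigma_T(z,x^*)<+\infty,
\]
and again $e^*\in\Lambda_2$. In either case $(e,0)=(e,e^*)-(0,e^*)\in\Lambda$, so $\Lambda=\Lambda_1\times\Lambda_2$.
\end{proof}

\begin{proposition}\label{p:PM3*}
A maximal monotone operator on $\RR^n$ that satisfies \textup{(A)} and \textup{(B)} is paramonotone if and only if it is $3^*$-monotone.
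\end{proposition}
\begin{proof}
If $T$ is paramonotone, then $\Lambda=\Lambda_1\times\Lambda_2$, so $L=\Lambda_2^\perp\times\Lambda_1^\perp$. By Proposition~\ref{p:structure}, $\sigma_T$ is finite on $p_0+L=\dom T\times\ran T$. The converse is part of Proposition~\ref{p:3*PM}.
\end{proof}

A paramonotone $2\times2$ matrix is strictly monotone or symmetric \cite{Edwards}. The nonlinear form of this result is as follows.

\begin{proposition}\label{p:R2}
Let $T$ be a maximal monotone and paramonotone operator on $\RR^2$ that satisfies \textup{(A)}. Then $T$ is strictly monotone or is the subdifferential of a convex function. In the second case it is $3$-cyclic monotone.
\end{proposition}
\begin{proof}
If $T$ is not strictly monotone, then (A) and Proposition~\ref{p:3*PM} give a unit vector $e\in\Lambda_1$. Take $e$ as the first vector of an orthonormal basis. Then $G$ is invariant under changes of $x_1$, and $x_1^*$ is constant on $G$. Hence $T$ is the product of a constant map on $\RR$ and a maximal monotone operator on $\RR$. Every maximal monotone operator on $\RR$ is a convex subdifferential, and convex subdifferentials are cyclically monotone of every order \cite[12.25 and 12.26]{RW}.
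\end{proof}

\begin{theorem}\label{t:table}
On every real Hilbert space of dimension at least two, maximal monotone algebraic relations have exactly the same codes as bounded monotone linear operators. These codes are given in Table~\ref{table}.
\end{theorem}
\begin{proof}
By Propositions~\ref{p:A} and~\ref{p:B}, the results quoted in the table apply and exclude the entries marked $\emptyset$. Bounded monotone linear operators are maximal monotone algebraic relations, so it remains to realize the other entries by such operators.

We use the examples of \cite[Section~6]{Edwards}. There $R_\theta$ is the rotation of $\RR^2$ by $\theta$, and $R_\infty$ denotes the operator on $\ell^2$ with diagonal blocks $R_{\pi/2-1/k^4}$, $k\ge1$, which has code $1100$. By Fact~\ref{f:general}, a product with the identity moves each example to any larger space without changing its code.
\end{proof}

\begin{table}[ht]
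\centering
\caption{Maximal monotone algebraic relations. The symbol $\exists$ marks a code that occurs and $\emptyset$ one that does not; * stands for either digit.}\label{table}
\smallskip
\begin{tabular}{cccc|ccc|l}
PM&SM&3CM&3*&$\RR^2$&$\RR^n$, $n\ge3$&$\dim X=\infty$&Example or obstruction\\ \hline
0&0&0&0&$\exists$&$\exists$&$\exists$&$R_{\pi/2}$\\
0&*&*&1&$\emptyset$&$\emptyset$&$\emptyset$&Proposition~\ref{p:3*PM}\\
0&1&*&*&$\emptyset$&$\emptyset$&$\emptyset$&Fact~\ref{f:general}\\
{*}&*&1&0&$\emptyset$&$\emptyset$&$\emptyset$&Fact~\ref{f:general}\\
1&0&0&0&$\emptyset$&$\emptyset$&$\exists$&Proposition~\ref{p:PM3*}; $\mathbf 0\times R_\infty$\\
1&0&0&1&$\emptyset$&$\exists$&$\exists$&Proposition~\ref{p:R2}; $\mathbf 0\times R_{2\pi/5}$\\
1&0&1&1&$\exists$&$\exists$&$\exists$&$\mathbf 0$\\
1&1&0&0&$\emptyset$&$\emptyset$&$\exists$&Proposition~\ref{p:PM3*}; $R_\infty$\\
1&1&0&1&$\exists$&$\exists$&$\exists$&$R_{2\pi/5}$\\
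1&1&1&1&$\exists$&$\exists$&$\exists$&$\Id$\\ \hline
\end{tabular}
\end{table}

As a consequence, the Br\'ezis--Haraux range formula holds in this setting without closures.

\begin{corollary}
Let $S$ and $T$ be maximal monotone, paramonotone algebraic relations on $\RR^n$ whose domains intersect. Then $\ran(S+T)=\ran S+\ran T$.
\end{corollary}
\begin{proof}
The domains are affine, so their relative interiors intersect, and $S+T$ is maximal monotone \cite[Corollary~12.44]{RW}. Both operators are $3^*$-monotone. Under these two conditions $\ran(S+T)$ is dense in $\ran S+\ran T$ \cite{BH}. The latter set is affine, so Fact~\ref{f:minty} gives equality, as in Proposition~\ref{p:structure}(i).
\end{proof}

\section{Exponents for algebraic relations on $\RR^n$}\label{s:quant}

For a paramonotone matrix, both (\ref{e:BH}) and the growth of $\sigma_T$ are quadratic. For equations of higher degree the two exponents behave very differently.

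\subsection{The Br\'ezis--Haraux inequality}

\begin{proposition}\label{p:loj}
Let $T$ be a maximal monotone algebraic relation of degree at most $d$ on $\RR^n$. For every bounded set $B\subset G$ there is $\alpha>0$ such that
\[
c(p-q)\ge\alpha\,\dist(p-q,\Lambda)^{2d}\qquad\text{for all }p,q\in B.
\]
\end{proposition}
\begin{proof}
The orthogonal projection onto $\Lambda^\perp$ maps $G$ into itself and changes neither side of the inequality. So we may assume $B\subset G\cap\Lambda^\perp$, where $\dist(p-q,\Lambda)=\|p-q\|$.

If the claim fails, there are $p_k,q_k\in B$ with $h_k:=\|q_k-p_k\|>0$ and $c(q_k-p_k)\le h_k^{2d}/k$. The numbers $h_k$ are bounded. Put $v_k:=(q_k-p_k)/h_k$. Along a subsequence, $p_k\to p$ and $v_k\to v$, where $v$ is a unit vector in $\Lambda^\perp$. Since $0\le c(v_k)\le h_k^{2d-2}/k$, we have $c(v)=0$.

Let $P$ be one of the defining polynomials, and write $P(p_k+sv_k)=\sum_{j=0}^da_{jk}s^j$. By Proposition~\ref{p:chord}, each point $p_k+th_kv_k$ with $t\in[0,1]$ is within $h_k^d/\sqrt k$ of a zero of $P$. All these points and zeros lie in a fixed ball, on which $P$ is Lipschitz. Hence
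\[
\max_{0\le t\le1}\Big|\sum_{j=0}^da_{jk}h_k^jt^j\Big|\le C\,h_k^d/\sqrt k
\]
with $C$ independent of $k$. All norms on the space of univariate polynomials of degree at most $d$ are equivalent, so
\[
|a_{jk}|\le C'h_k^{d-j}/\sqrt k\to0\qquad(0\le j\le d).
\]
Therefore $P(p+sv)=0$ for all $s$. This holds for every defining polynomial, so $p+\RR v\subset G$. Proposition~\ref{p:Lambda}(i) gives $v\in\Lambda$, a contradiction.
\end{proof}

\begin{theorem}\label{t:BH}
For a maximal monotone algebraic relation $T$ of degree at most $d$ on $\RR^n$, the following are equivalent:
\begin{enumerate}
\item $T$ is $3^*$-monotone;
\item $T$ is paramonotone;
\item for every bounded set $B\subset G$ there is $\alpha>0$ such that
\begin{equation}\label{e:BHd}
\langle x-y,x^*-y^*\rangle\ge\alpha\,\dist(x^*,Ty)^{2d}\qquad\text{for all }(x,x^*),(y,y^*)\in B.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
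Conditions (i) and (ii) are equivalent by Proposition~\ref{p:PM3*}. Condition (iii) implies (ii) because the values of $T$ are closed. If (ii) holds, then $\Lambda=\Lambda_1\times\Lambda_2$, and (\ref{e:values}) gives
\[
\dist(x^*,Ty)=\dist(x^*-y^*,\Lambda_2)\le\dist\big((x-y,x^*-y^*),\Lambda\big).
\]
Now apply Proposition~\ref{p:loj}.
\end{proof}

For a matrix we may take $d=1$, and (\ref{e:BHd}) becomes (\ref{e:BH}). For every $d$ the exponent is optimal.

\begin{example}\label{ex:sharp}
For $d\ge1$ let $T:=S^{-1}$, where $S:\RR^2\to\RR^2$ is given by
\[
S(s,u):=(d\,s^{2d-1},\,u+s^d).
\]
Then $T$ is a single-valued, strictly monotone, maximal monotone algebraic relation of degree at most $d$. Near the origin of its graph, (\ref{e:BHd}) fails for every exponent smaller than $2d$. The same is true of $T\times\Id$ on $\RR^n$ for $n\ge3$.
\end{example}
\begin{proof}
Proposition~\ref{p:triangular} applies because $d^2s^{2d-2}\le d(2d-1)s^{2d-2}$. The map $S$ is bijective, so $T$ is single-valued, strictly monotone and maximal monotone. Although $S$ has degree $2d-1$ as a map, its graph is defined by two equations of degree $d$:
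\[
u^*-u=s^d,\qquad s^*=d\,s^{d-1}(u^*-u).
\]
Take $x^*=(s,0)$, $x=S(s,0)$ and $y=y^*=0$. Then $\langle x-y,x^*-y^*\rangle=d\,s^{2d}$, while $\dist(x^*,Ty)=|s|$. Let $s\to0$.
\end{proof}

\subsection{The growth of the $3^*$ supremum}

Let $\kappa(n,d)$ be the infimum of all $\kappa\ge0$ with the following property: for every maximal monotone, $3^*$-monotone algebraic relation $T$ of degree at most $d$ on $\RR^n$, there is a constant $C_T$ such that
\[
\sigma_T(p)\le C_T(1+\|p\|)^\kappa\qquad\text{for all }p\in\dom T\times\ran T.
\]

Repeated powering is the usual way to obtain large exponents from equations of small degree; see \cite[Section~1]{SSW} for classical instances. By Theorem~\ref{t:BH} it cannot raise the exponent in (\ref{e:BHd}). At infinity, however, it is compatible with monotonicity.

\begin{example}\label{ex:tower}
Let $n,d\ge2$. Put $N:=d^n$ if $d$ is odd, and $N:=(d-1)d^{n-1}+1$ if $d$ is even. There is a globally Lipschitz, strictly monotone and $3^*$-monotone map $T:\RR^n\to\RR^n$ which is onto, is algebraic of degree at most $d$, and satisfies
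\[
\sigma_T(0,2r\mathbf e_1)\ge r^{N+1}\qquad\text{for all }r>0,
\]
where $\mathbf e_1$ is the first standard unit vector.
\end{example}
\begin{proof}
Choose integers $a_0=1,a_1,\dots,a_{n-1},a_n=N$ as follows. If $d\ge3$, let $a_i=d^i$ for $i<n$. If $d=2$, let $a_i=2^i$ for $i\le n-2$, and let $a_{n-1}=2^{n-2}+1$. In every case $N$ is odd, $2a_i-1\le N$ for $i<n$, and each $a_i$ with $1\le i\le n$ is a sum of at most $d$ earlier terms, repetitions allowed.

Let $K:=\sum_{i=1}^{n-1}a_i^2$, and put
\[
\varphi(s):=K(s+s^N),\qquad g(s):=(s^{a_1},\dots,s^{a_{n-1}}).
\]
Then $\|g'(s)\|^2=\sum_{i=1}^{n-1}a_i^2s^{2a_i-2}\le K(1+s^{N-1})\le\varphi'(s)$. Let $S$ be the operator on $\RR\times\RR^{n-1}$ given by Proposition~\ref{p:triangular}. It is bijective, and by (\ref{e:tri}) it is strongly monotone with constant $\frac12$. Hence $T:=S^{-1}$ is $2$-Lipschitz, onto, strictly monotone and maximal monotone.

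Consider the linear functions
\[
\xi_0:=s,\qquad \xi_i:=u_i^*-u_i\quad(1\le i<n),\qquad \xi_n:=s^*/K-s .
\]
The graph of $S$ is the set where $\xi_i=s^{a_i}$ for $1\le i\le n$. For each such $i$ write $a_i=a_{j_1}+\dots+a_{j_l}$ with $l\le d$ and $j_1,\dots,j_l<i$. By induction on $i$, the $n$ equations $\xi_i=\xi_{j_1}\cdots\xi_{j_l}$ define the same set. Thus $T$ is algebraic of degree at most $d$, and it is $3^*$-monotone by Theorem~\ref{t:BH}.

Finally, take $y^*=r\mathbf e_1$ and $y=S(r\mathbf e_1)$ in (\ref{e:sigma}). This gives $\sigma_T(0,2r\mathbf e_1)\ge r\varphi(r)\ge r^{N+1}$.
\end{proof}

For the upper bound we use B\'ezout's inequality. The degree of a complex affine algebraic set means the sum of the degrees of all its irreducible components.

\begin{fact}[\cite{Heintz}]\label{f:bezout}
The common complex zero set of polynomials of positive degrees $d_1,\dots,d_k$ has degree at most $d_1\cdots d_k$. The Zariski closure of its image under a linear map obeys the same bound.
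\end{fact}

\begin{theorem}\label{t:growth}
For all $n,d\ge2$,
\[
\tfrac12\,d^n<\kappa(n,d)\le2d(2d-1)^{2n}.
\]
If $d$ is odd, then $\kappa(n,d)\ge d^n+1$.
\end{theorem}
\begin{proof}
Example~\ref{ex:tower} gives $\kappa(n,d)\ge N+1$, which proves both lower bounds.

Put $D:=2d(2d-1)^{2n}$. Let $\mathcal A$ be the set of functions $\Phi:\RR\to\RR$ for which some nonzero complex polynomial $Q$ of degree at most $D$ satisfies $Q(t,\Phi(t))=0$ for all real $t$. This set is closed under finite pointwise limits of sequences: normalize the coefficient vectors of the polynomials and pass to a convergent subsequence. Moreover, every $\Phi\in\mathcal A$ is $O(|t|^D)$ as $|t|\to\infty$. To see this, write $Q=\sum_{j\le k}Q_j(t)s^j$ with $Q_k\ne0$. Then $k\ge1$, the modulus $|Q_k(t)|$ is bounded away from zero for large $|t|$, and Cauchy's root bound gives $|\Phi(t)|\le1+\max_{j<k}|Q_j(t)/Q_k(t)|$.

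Let $T$ be as in the definition of $\kappa(n,d)$, and translate so that $0\in G$. Then $L=\dom T\times\ran T$ is a subspace, on which the Fitzpatrick function
\[
F(p):=\sigma_T(p)+c(p)=\sup_{q\in G}\big(2[p,q]-c(q)\big)
\]
is finite and convex. Fix $v\in L$ and put $\ell:=2[v,\cdot]$. We claim that $t\mapsto F(tv)$ belongs to $\mathcal A$.

Finitely many of the defining polynomials suffice to define $G$. Let $f$ be the sum of their squares. For $\delta,M>0$ and $q\in\RR^{2n}$ put
\[
h(q):=c(q)+\delta\|q\|^4+Mf(q),\qquad\Phi_{\delta,M}(t):=\max_{q\in\RR^{2n}}\big(t\ell(q)-h(q)\big).
\]
The polynomial $h$ has degree at most $2d$, and the quartic term ensures that the maximum is attained. So the graph of $\Phi_{\delta,M}$ lies in the projection to the $(t,s)$-plane of
\[
W:=\{(t,s,q)\in\CC^{2n+2}:\ \nabla h(q)=t\nabla\ell,\ \ s=t\ell(q)-h(q)\}.
\]
For each fixed $t$, the polynomial $t\ell-h$ has only finitely many complex critical values. The Zariski closure of the projection therefore has dimension at most one, and by Fact~\ref{f:bezout} it has degree at most $D$. Covering each of its isolated points by a line, we place it in a plane curve of degree at most $D$. Hence $\Phi_{\delta,M}\in\mathcal A$.

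Fix $t$ and $\delta$, and let $M\to\infty$. Since $\Phi_{\delta,M}(t)\ge0$, the maximizers $q_M$ stay bounded and $f(q_M)\to0$. Their cluster points lie in $G$, so
\[
\Phi_{\delta,M}(t)\to\max_{q\in G}\big(t\ell(q)-c(q)-\delta\|q\|^4\big).
\]
As $\delta\downarrow0$, the right side increases to $F(tv)$. Two applications of the closure property of $\mathcal A$ prove the claim.

A finite convex function on $\RR$ is continuous, so $F(tv)\le C_v(1+|t|)^D$ for all $t$. Let $v_1,\dots,v_m$ be an orthonormal basis of $L$. For $p=\sum_it_iv_i$, convexity gives
\[
F(p)\le\frac1m\sum_{i=1}^mF(mt_iv_i)\le C(1+\|p\|)^D .
\]
Since $\sigma_T=F-c$ and $D\ge2$, the upper bound follows.
\end{proof}

\section{Limits of the classification}\label{s:limits}

The first example shows that Theorem~\ref{t:table} needs the whole real zero set of the equations. One connected component is not enough, even when it is the graph of a Lipschitz real analytic map.

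\begin{example}\label{ex:branch}
Let $\varphi:\RR\to\RR$ be continuous, strictly increasing and bounded above. Then
\[
T_\varphi(s,u):=(\varphi(s)-u,\ s+u)
\]
is a maximal monotone operator on $\RR^2$ with code $1100$. For $\varphi(s)=s-\sqrt{1+s^2}$, its graph is one of the two connected components of the set
\[
u^*=s+u,\qquad(s^*+u-s)^2=1+s^2 .
\]
\end{example}
\begin{proof}
For the points $(s,u)$ and $(\tilde s,\tilde u)$, the inner product in (\ref{e:mono}) is $(s-\tilde s)(\varphi(s)-\varphi(\tilde s))+(u-\tilde u)^2$. So $T_\varphi$ is strictly monotone. It is maximal because it is continuous and everywhere defined. With $z=(0,r)$, $w=T_\varphi(0,0)$ and $y=(s,0)$,
\[
\langle z-y,T_\varphi y-w\rangle=s\,(r-\varphi(s)+\varphi(0)).
\]
If $r>\sup\varphi-\varphi(0)$, this tends to $+\infty$ with $s$. Thus $T_\varphi$ is not $3^*$-monotone, and Fact~\ref{f:general} gives the other digits. The two components in the last statement are distinguished by the sign of $s^*+u-s$.
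\end{proof}

Maximality cannot be dropped either.

\begin{example}
The operator on $\RR^2$ with graph $\{((t,t^2),(t+t^2,-t)):t\in\RR\}$ is an algebraic relation of degree at most two with code $1100$.
\end{example}
\begin{proof}
The graph is defined by $x_2=x_1^2$, $x_1^*=x_1+x_2$ and $x_2^*=-x_1$. For parameters $t$ and $\tilde t$, the inner product in (\ref{e:mono}) is $(t-\tilde t)^2$, so the operator is strictly monotone. For $z=(2,4)$ and $w=0$, the expression in (\ref{e:sigma}) is $t^2-2t$, which is unbounded above.
\end{proof}

Finally, polynomial maps may be replaced by entire maps, up to a precise rate of growth. We need a classical consequence of the Phragm\'en--Lindel\"of principle.

\begin{fact}[see {\cite[Section~3.1]{Boas}}]\label{f:PL}
Let $\psi:\CC\to\CC$ be entire, with $|\psi(\zeta)|=O(\exp(\varepsilon|\zeta|^{1/2}))$ for every $\varepsilon>0$. If $\psi$ is bounded on a half-line, then it is constant.
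\end{fact}

\begin{theorem}\label{t:entire}
Let $T:\RR^n\to\RR^n$ be monotone, and suppose that it extends to an entire map on $\CC^n$ satisfying
\begin{equation}\label{e:growth}
\|T(\zeta)\|=O\big(\exp(\varepsilon\|\zeta\|^{1/2})\big)
\end{equation}
for every $\varepsilon>0$. Then $T$ is paramonotone if and only if it is $3^*$-monotone, and for $n\ge2$ its code is that of a monotone $n\times n$ matrix.

On the other hand, for each fixed $\varepsilon>0$ there is a monotone map on $\RR^2$ with code $1100$ that has an entire extension satisfying \textup{(\ref{e:growth})}.
\end{theorem}
\begin{proof}
The map $T$ is continuous, hence maximal monotone. By Section~\ref{s:classes} it suffices to verify (A) and (B).

If $p,q\in G$ and $c(p-q)=0$, then the segment from $p$ to $q$ lies in $G$ by Proposition~\ref{p:chord}. By analyticity so does $p+\RR(p-q)$, and (A) follows from Proposition~\ref{p:Lambda}(i).

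For (B), let $\langle e,e^*\rangle=0$, and let $\langle e,Tx\rangle+\langle e^*,x\rangle$ be bounded above on $\RR^n$. The function $\psi(t):=\langle e,T(te)\rangle$ is nondecreasing and bounded above, so it is bounded for $t\ge0$. By Fact~\ref{f:PL} it is constant. Thus $e':=Te-T0$ satisfies $\langle e,e'\rangle=0$, and (A) gives $(e,e')\in\Lambda$. In other words, $\langle e,Tx\rangle+\langle e',x\rangle$ is constant. Subtracting, we find that $\langle e^*-e',x\rangle$ is bounded above on $\RR^n$. Hence $e^*=e'$, and $(e,e^*)\in\Lambda$.

For the second statement, let $\delta:=\varepsilon/5$ and
\[
\varphi(s):=\int_0^s\Big(\frac{\sin(\delta\sqrt\tau)}{\sqrt\tau}\Big)^4d\tau .
\]
Its power series shows that $\sin(\delta\sqrt\tau)/\sqrt\tau$ is entire in $\tau$, is real on $\RR$, and has modulus at most $\delta\exp(\delta|\tau|^{1/2})$. So $\varphi$ is entire, is strictly increasing on $\RR$, and satisfies $|\varphi(\zeta)|\le\delta^4|\zeta|\exp(4\delta|\zeta|^{1/2})$. It is bounded above on $\RR$, because the integrand is at most $\tau^{-2}$ for $\tau>0$. The map $T_\varphi$ of Example~\ref{ex:branch} has the required properties.
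\end{proof}

\section{Summary}

The lists of codes in \cite{Edwards} hold unchanged for maximal monotone algebraic relations on $\RR^2$, on $\RR^n$, and on Hilbert space. In finite dimensions they also hold for entire monotone maps of growth at most order $\frac12$ and minimal type. A new code appears already on $\RR^2$ if one allows any positive type, passes to a connected component of an algebraic set, or gives up maximality.

For maximal monotone, paramonotone algebraic relations of degree at most $d$ on $\RR^n$, with $n,d\ge2$, the optimal local Br\'ezis--Haraux exponent is exactly $2d$, while the optimal growth exponent $\kappa(n,d)$ of the $3^*$ supremum is $d^{\Theta(n)}$. We have not determined the exact value of $\kappa(n,d)$.

\end{document}
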